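# Finding Third-Order Local Minima in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to escape degenerate saddle points when a smooth nonconvex function is minimized under constraints. Anandkumar and Ge (2016) gave an efficient method that converges to third-order local minima of unconstrained problems, and asked for a constrained counterpart. We give one. Over a polyhedron with $m$ inequalities, it reaches an $\epsilon$-approximate third-order point in $O(1/\epsilon)$ iterations, each costing $2^{O(m)}$ times a polynomial in the dimension $d$ and $\log(1/\epsilon)$. For any number of smooth constraints with linearly independent active gradients, $m$ is replaced by the number $k$ of active inequalities with nearly vanishing multipliers. The method therefore runs in polynomial time on balls, spheres and Stiefel manifolds, and on boxes and simplices when $k=O(\log d)$. Finally, we show that $2^{O(k)}$ is optimal under the exponential time hypothesis, and that the problem is NP-hard for a single second-order cone, where linear independence fails.

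## 1 Introduction

Saddle points with singular Hessians are common in machine learning. For example, when a model multiplies three blocks of parameters, as tensor factorizations and three-layer linear networks do, both the gradient and the Hessian vanish at the origin. Such models are often trained under norm, sign or orthogonality constraints. We therefore consider the problem
$$\text{minimize } f(x),\qquad\text{subject to } x\in\mathcal C,\tag{1}$$
where $\mathcal C\subseteq\mathbb R^d$ is closed and $f$ has a Lipschitz third derivative.

For $\mathcal C=\mathbb R^d$, Anandkumar and Ge [3] showed that third-order local minima can be approached efficiently, while finding fourth-order local minima is NP-hard. They asked whether a third-order algorithm exists for constrained problems.

Their method rests on a symmetry. If the third derivative is nonzero along a flat direction $h$, then either $h$ or $-h$ decreases $f$, so a crude estimate of a tensor norm suffices. Inequality constraints remove this symmetry. On the nonnegative quadrant, the origin is a third-order local minimum of
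$$x_1^3+x_2^3-a\,x_1x_2(x_1+x_2)$$
exactly when $a\le1$. An algorithm must now resolve the sign of a cubic on a cone, where large terms may nearly cancel.

**Contributions.** We answer the question of [3] with a randomized algorithm that finds a feasible $x$ satisfying
$$f(y)\ge f(x)-\epsilon-\Lambda\|y-x\|^4\qquad\text{for all }y\in\mathcal C.$$
The constant $\Lambda$ does not depend on $\epsilon$, so limits of such points as $\epsilon\to0$ are exact third-order local minima.

For polyhedra with $m$ inequalities, an iteration costs $2^{O(m)}$ times a polynomial, and no constraint qualification is needed (Theorem 1). For regular nonlinear programs, the exponent counts only the degenerate constraints (Theorem 2). Under standard complexity assumptions, the exponent cannot be made sublinear and regularity cannot be dropped (Theorem 3). To our knowledge, no polynomial-time third-order guarantee was previously available even for a halfspace or a ball.

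### 1.1 Related work

**Unconstrained case.** The method of [3] alternates cubic regularization with a third-order step in a subspace of small curvature. An adaptive variant appears in [17]. Ahmadi and Zhang [1] find local minima of cubic polynomials by semidefinite programming. We use their observation that the region where a cubic has a positive semidefinite Hessian is convex. We also use the $O(\sqrt d)$-approximation of cubic forms on a ball due to He, Li and Zhang [10].

**Constrained case.** Cartis, Gould and Toint [5, 6, 7] bound the number of derivative evaluations needed to reach constrained critical points of order three and higher. Their methods assume global minimization of Taylor models, which is NP-hard for cubics on a ball [15]. These bounds therefore do not control running time.

Running-time guarantees are known at second order. Mokhtari, Ozdaglar and Jadbabaie [13] show that a constant-factor solution of a quadratic subproblem yields either descent or a certificate of stationarity. Our outer loop uses this argument. Nouiehed, Lee and Razaviyayn [16] prove that checking second-order stationarity under linear constraints is NP-hard, and give a method that is exponential in the number of constraints. Lu et al. [12] obtain polynomial time under strict complementarity. We reach third order in both regimes. Enumeration of faces, which we also use, is a standard tool for constrained quadratics [4].

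## 2 Preliminaries and Definitions

Norms are Euclidean for vectors and operator norms for matrices and tensors. A *cubic* is a polynomial of degree at most three. The following is the definition of [3], restricted to feasible points.

**Definition 1.** A point $x\in\mathcal C$ is a *third-order local minimum* of (1) if $f(y)\ge f(x)-o(\|y-x\|^3)$ as $y\to x$ in $\mathcal C$.

For convex $\mathcal C$, this implies that in every feasible direction $h$, the first nonzero number among $\nabla f(x)[h]$, $\nabla^2f(x)[h,h]$ and $\nabla^3f(x)[h,h,h]$, if there is one, is positive. A finite-time analysis needs a quantitative version.

**Definition 2.** A point $x\in\mathcal C$ is an *$(\epsilon,\Lambda)$-third-order stationary point* (TOSP) if
$$f(y)\ge f(x)-\epsilon-\Lambda\|y-x\|^4\qquad\text{for all }y\in\mathcal C.\tag{2}$$

Suppose that $x_j$ is an $(\epsilon_j,\Lambda)$-TOSP, $\epsilon_j\to0$ and $x_j\to x$. Passing to the limit in (2) shows that $x$ is a $(0,\Lambda)$-TOSP, and hence a third-order local minimum.

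In Sections 3–5, $\mathcal C=\{x:Ax\le b\}$ is a rational polyhedron with $m$ inequalities, and $x_0\in\mathcal C$ is given. Linear equalities are handled by working in their solution space and are not counted in $m$. We make two assumptions.

**Assumption 1.** The third derivative of $f$ is $24L$-Lipschitz on $\mathcal C$, where $L>0$.

**Assumption 2.** We have $f(x_0)-\inf_{\mathcal C}f\le\Delta$. On $\{x\in\mathcal C:f(x)\le f(x_0)\}$, the norms of $x$ and of the first three derivatives of $f$ are at most $B$.

We count arithmetic operations on real numbers and charge polynomial cost for an eigendecomposition. The accuracy $\epsilon$ and the failure probability $\beta$ lie in $(0,1)$. Without arguments, $\mathrm{poly}$ denotes a polynomial in $d$, $m$, the encoding length of $(A,b)$, and
$$\log(B+\Delta+L+1/L+1/\epsilon+1/\beta).$$

## 3 Main Result

At a feasible point $x$, let $P=\mathcal C-x$ be the set of feasible steps, and define
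$$p(h)=\sum_{j=1}^3\frac1{j!}\nabla^jf(x)[h,\dots,h],\qquad \phi_\lambda(h)=p(h)+\lambda\|h\|^4 .$$
Assumption 1 gives
$$|f(x+h)-f(x)-p(h)|\le L\|h\|^4\qquad\text{for all }h\in P.\tag{3}$$

Minimizing $\phi_L$ is NP-hard even when $m=0$. We instead compete with a more heavily regularized model. Set
$$\Lambda_0=c_0dL,\qquad \mathrm{OPT}=\min_{h\in P}\phi_{\Lambda_0}(h),$$
where $c_0$ is the absolute constant of Proposition 3. The subproblem is to find $h\in P$ such that
$$\mathrm{OPT}\le-\epsilon\quad\Longrightarrow\quad\phi_L(h)\le\mathrm{OPT}/16.\tag{4}$$

**Algorithm 1.** For $t=0,1,\dots$:

1. Form $p$ and $P$ at $x_t$, and solve (4) by Algorithm 2 to obtain $h$.
2. If $\phi_L(h)\le-\epsilon/16$, set $x_{t+1}=x_t+h$.
3. Otherwise, return $x_t$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 stops within $1+16\Delta/\epsilon$ iterations. Each iteration uses one evaluation of the first three derivatives and $2^{O(m)}\,\mathrm{poly}$ operations. With probability at least $1-\beta$, the output is an $(\epsilon,\Lambda)$-TOSP with $\Lambda=(c_0d+1)L$.*

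To obtain exact convergence, run the algorithm with $\epsilon=\beta=2^{-j}$ for $j=1,2,\dots$, starting each run at the previous output. The outputs stay bounded. By the Borel–Cantelli lemma, almost surely all their limit points are third-order local minima.

We solve (4) in two steps. Let $\mathcal N=\ker A$ be the space of *free directions*, and let $\pi$ be the orthogonal projection onto $\mathcal N^\perp$. Feasibility of $h$ depends only on $\pi h$, which lies in a space of dimension at most $m$. Section 4 finds a good value of $\pi h$. Section 5 then moves along $\mathcal N$, where steps can be reversed and lengthened without losing feasibility.

## 4 Convex Step: Locating the Constrained Coordinates

The good values of $\pi h$ may fill only a thin valley, so a grid search could need $\epsilon^{-\Omega(m)}$ points. We enclose the valley in a convex set whose projection it fills up to a factor $2^{O(m)}$ in volume.

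For $J\subseteq\{1,\dots,m\}$, let $F_J$ be the face of $P$ on which the constraints in $J$ are tight, and let $V_J=\ker A_J$. Given a radius $\delta>0$ and a target decrease $v>0$, put $\mu=400v/\delta^2$ and
$$W(J,\delta,v)=\Big\{h\in F_J:\ \|h\|\le\delta,\quad \nabla^2p(h)|_{V_J}\succeq-\mu I,\quad p(h)+\tfrac\mu2\|h\|^2\le50v\Big\}.\tag{5}$$

**Definition 3.** A point $h_0\in P$ is a *$(\delta,v)$-anchor* if there is $h_1\in h_0+\mathcal N$ such that $\|h_0\|,\|h_1\|\le\delta$, $p(h_1)\le-v/2$, and $|p|\le514v$ on the segment $[h_0,h_1]$.

**Proposition 1.** *Each set (5) is convex and has a polynomial-time separation oracle. If $\mathrm{OPT}\le-\epsilon$, there are a set $J$ and powers of two $\delta,v\in[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$ for which $W=W(J,\delta,v)$ has the following properties.*

1. *We have $\Lambda_0\delta^4\le512v$ and $v\ge-\mathrm{OPT}/2$.*
2. *The set $W$ contains a ball of dimension $\dim V_J$ and radius $2^{-\mathrm{poly}}$.*
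3. *With $\theta=2^{-10}$, there is $h^*\in W$ such that every $h_0\in W$ satisfying $\pi h_0\in\pi\big((1-\theta)h^*+\theta W\big)$ is a $(\delta,v)$-anchor.*

The set in the third property is a copy of $\pi W$ scaled by an absolute constant. A uniform sample from $\pi W$ hits it with probability at least $\theta^m$, however thin $W$ is.

**Proposition 2.** *For the triple in Proposition 1, a randomized procedure using $\mathrm{poly}$ operations returns a $(\delta,v)$-anchor with probability at least $2^{-11m-1}$.*

## 5 Third-Order Step: Escape along the Free Directions

Given an anchor $h_0$, consider the following cubic on $\mathcal N$:
$$u(z)=\frac2v\,p(h_0+2\delta z)=u_0+g^\top z+z^\top Hz+T(z),\tag{6}$$
where $T$ is homogeneous of degree three.

If $H$ has a substantially negative eigenvalue, we follow its eigenvector. Otherwise $H+I/8$ defines an ellipsoid. If $T$ is small on this ellipsoid, a truncated Newton step succeeds. If $T$ is large on it, we maximize $|T|$ approximately and lengthen the resulting step by $O(\sqrt d)$ to compensate for the approximation.

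**Proposition 3.** *There is an absolute constant $c_0$ with the following property. If $h_0$ is a $(\delta,v)$-anchor and $c_0dL\delta^4\le512v$, then a deterministic procedure using $\mathrm{poly}$ operations finds $h\in h_0+\mathcal N\subseteq P$ with $\phi_L(h)\le-v/8$.*

### 5.1 Solving the subproblem

**Algorithm 2.** Given a failure probability $\beta'$:

1. Enumerate all sets $J$ and all powers of two $\delta,v$ in the range of Proposition 1.
2. For each triple, run the procedures of Propositions 2 and 3 in succession, with $\lceil2^{11m+1}\ln(1/\beta')\rceil$ independent repetitions. Abandon any run that exceeds its operation bound.
3. Among $0$ and the feasible outputs, return a point with the least value of $\phi_L$.

For the triple in Proposition 1, some repetition finds an anchor with probability at least $1-\beta'$. That repetition gives $\phi_L(h)\le-v/8\le\mathrm{OPT}/16$. This proves the following.

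**Corollary 1.** *Algorithm 2 solves (4) with probability at least $1-\beta'$, using $2^{O(m)}\,\mathrm{poly}\cdot\log(2/\beta')$ operations.*

## 6 Extension to Nonlinear Programs

We now allow any number $m$ of possibly nonconvex constraints:
$$\mathcal C=\{x:\ c_i(x)=0\ \ (i\in\mathcal E),\quad c_i(x)\ge0\ \ (i\in\mathcal I)\}.$$
The next two assumptions replace Assumptions 1 and 2. The second is a uniform version of the linear independence constraint qualification (LICQ).

**Assumption 3.** We have $f(x_0)-\inf_{\mathcal C}f\le\Delta$. Within distance $1$ of the convex hull of $\mathcal C$, the maps $f$ and $c=(c_i)$ are $C^4$, and their derivatives of orders one to four have norm at most $B$, where $B\ge1$.

**Assumption 4.** There is $\sigma\in(0,1]$ such that, for each $x\in\mathcal C$, the Jacobian of the constraints in
$$\mathcal A(x)=\mathcal E\cup\{i\in\mathcal I:c_i(x)\le\sigma\}$$
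has full row rank and least singular value at least $\sigma$.

Write $\nabla f(x)=\sum_{i\in\mathcal A(x)}\lambda_i\nabla c_i(x)+g$, with $g$ orthogonal to these gradients. Call $x$ *near-critical* if $\|g\|\le\sigma$ and $\lambda_i\ge-\sigma$ for all $i\in\mathcal I\cap\mathcal A(x)$. The *degeneracy* of the problem is
$$k=\max_{x\text{ near-critical}}\ \#\{i\in\mathcal I\cap\mathcal A(x):\lambda_i\le\sigma\}.$$
Thus $k\le|\mathcal I|$, and $k=0$ expresses strict complementarity with margin $\sigma$.

To keep the iterates feasible, we use a *retraction*. It returns the nearby point with prescribed values of $c_{\mathcal A(x)}$ and prescribed tangential coordinates. For linear constraints this is a linear solve, and for balls and spheres it has a closed form. In general Newton's method converges to it quadratically. We treat it as an exact operation.

**Theorem 2.** *Under Assumptions 3 and 4, there is $\Lambda=d\,(2B/\sigma)^{O(1)}$, independent of $\epsilon$, such that an $(\epsilon,\Lambda)$-TOSP can be found with probability at least $1-\beta$ in*
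$$1+16\Delta/\epsilon+\Delta\,(2B/\sigma)^{O(1)}$$
*iterations. Each iteration uses $O(1)$ evaluations of the constraints and of derivatives up to order three, $O(1)$ retractions, and $2^{O(k)}$ times a polynomial in $d$, $m$ and $\log\frac{2B+\Delta}{\sigma\epsilon\beta}$ operations.*

A ball has $k\le1$ for every objective, and spheres and Stiefel manifolds have $k=0$. The unit box and the simplex satisfy Assumption 4 for every $\sigma\le1/(3d)$. On these two sets, the running time is polynomial whenever $k=O(\log d)$ for an inverse-polynomial $\sigma$.

## 7 Lower Bounds

We next show that the restrictions in Theorems 1 and 2 are needed. The hard objectives have the form
$$f(x)=T(x)+\|x\|^4,\tag{7}$$
where $T$ is a cubic form with polynomially bounded rational coefficients. The gradient and Hessian vanish at the origin, so a second-order stationary point is available at no cost.

We use the randomized exponential time hypothesis (ETH). It implies that the independence number of an $n$-vertex graph cannot be computed in randomized time $2^{o(n)}$ [11].

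**Theorem 3.** *Fix any polynomial $\Lambda=\Lambda(d)\ge1$. Consider algorithms that find an $(\epsilon,\Lambda)$-TOSP of (7) with probability at least $2/3$.*

1. *For $\mathcal C=[0,1]^n\times\mathbb R^{d-n}$, where $m=2n$ and $k\le n$, no such algorithm runs in time $2^{o(n)}(d/\epsilon)^{O(1)}$ unless ETH fails.*
2. *For $\mathcal C=\{(t,w):\|w\|\le t\le1\}$, no such algorithm runs in time $(d/\epsilon)^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The first part parallels the hardness of finding local minima of quadratic programs [2]. The second separates cubic from quadratic optimization. A quadratic with polynomially bounded coefficients can be minimized over that cone to additive error $\epsilon$ in time $(d/\epsilon)^{O(1)}$, by solving a trust-region problem for each $t$ on a grid. Tractability of quadratic programs over $\mathcal C$ is therefore not sufficient at third order.

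## 8 Appendix

### 8.1 Proof of Proposition 1

Since $p$ is a cubic, $\nabla^2p(h)$ is affine in $h$. All conditions in (5) except the last therefore define a convex set $R$. The function $q(h)=p(h)+\frac\mu2\|h\|^2$ has nonnegative second derivative along every segment in $R$. Hence $q$ is convex on $R$, and its sublevel set $W$ is convex.

A point outside $R$ is separated by a violated linear constraint, by the ball, or by an eigenvector violating the matrix inequality. A point of $R\setminus W$ is separated by the gradient of $q$.

Now suppose that $\mathrm{OPT}\le-\epsilon$. Let $h^*$ minimize the coercive function $\phi_{\Lambda_0}$ over $P$, and let $J$ be its active set. Choose powers of two with
$$\delta/4<\|h^*\|\le\delta/2,\qquad v\le-p(h^*)<2v.$$
We have $-p(h^*)\ge\epsilon+\Lambda_0\|h^*\|^4$ and $|p(h)|\le3B\max\{\|h\|,\|h\|^3\}$. It follows that
$$\min\{1,\epsilon/(3B)\}\le\|h^*\|\le\max\{1,3B/\Lambda_0\},$$
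which gives the stated range for $\delta$ and $v$.

*Property 1.* Since $\Lambda_0\|h^*\|^4<2v$, we have $\Lambda_0\delta^4\le512v$. Also $2v>-p(h^*)\ge-\mathrm{OPT}$.

*Property 2.* Small moves from $h^*$ in either direction along $V_J$ are feasible, so $\nabla^2\phi_{\Lambda_0}(h^*)|_{V_J}\succeq0$. The Hessian of $\|h\|^4$ is at most $12\|h\|^2I$. Therefore
$$\nabla^2p(h^*)|_{V_J}\succeq-12\Lambda_0\|h^*\|^2I\succeq-\frac{384v}{\delta^2}I.$$
Moreover, $q(h^*)\le-v+50v$. Thus $h^*\in W$, and it satisfies the three inequalities in (5) with slacks at least $\delta/2$, $16v/\delta^2$ and $v$. These inequalities consequently hold throughout a neighborhood of $h^*$ of radius $2^{-\mathrm{poly}}$.

The face $F_J$ has dimension $\dim V_J$ and is a translate of a rational polyhedron. It therefore contains a ball of that dimension and of radius $2^{-\mathrm{poly}}$, within distance $2^{\mathrm{poly}}$ of $h^*$ [9]. Shrinking this ball toward $h^*$ by a factor $2^{-\mathrm{poly}}$ places it in $W$.

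*Property 3.* Every $h\in W$ satisfies $p(h)\le50v$. By optimality of $h^*$, it also satisfies
$$p(h)\ge p(h^*)-\Lambda_0\|h\|^4\ge-514v.$$
Hence $|p|\le514v$ on $W$. For $h\in W$ and $h_1=(1-\theta)h^*+\theta h$, convexity of $q$ gives
$$\begin{aligned}p(h_1)&\le(1-\theta)p(h^*)+\theta p(h)+\tfrac\mu2\theta(1-\theta)\|h-h^*\|^2\\&\le-v+\theta(1+50+450)v\le-v/2,\end{aligned}$$
where we used $\|h-h^*\|\le3\delta/2$. If $h_0\in W$ and $\pi h_0=\pi h_1$, then $h_1-h_0\in\mathcal N$ and $[h_0,h_1]\subseteq W$. So $h_0$ is an anchor. ∎

### 8.2 Proof of Proposition 2

We use two standard results about a convex body that lies in a known ball of radius $R$ and contains a ball of known radius $r$.

- Weak separation and weak linear optimization are polynomial-time equivalent. Given a separation oracle, a Lipschitz convex function can be minimized over the body with polylogarithmic dependence on the accuracy [9].
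- Given a weak separation oracle, one can sample within total variation distance $\zeta$ of the uniform distribution, in time polynomial in the dimension, $\log(R/r)$ and $1/\zeta$ [8, 9].

Work in the affine hull of $F_J$, and let $r=2^{-\mathrm{poly}}$ be the radius in Property 2. Because $\mathcal N\subseteq V_J$, the set $\pi W$ also contains a ball of radius $r$ in its own affine hull. Its dimension $\ell$ is at most $m$. If $\ell=0$, every point of $W$ is an anchor, so assume $\ell\ge1$.

Linear optimization over $\pi W$ reduces to linear optimization over $W$. We can therefore sample $s$ within distance $\zeta$ of the uniform law on $\pi W$. With standard random-walk samplers, the dependence on $\zeta$ improves to polylogarithmic [18]. We take $\zeta=(\theta/2)^{m+1}$. Minimizing $\|\pi h-s\|$ over $W$ then gives $h_0\in W$ with $\|\pi h_0-s\|\le\theta r/2$ whenever $s\in\pi W$.

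The set $S=\pi((1-\theta)h^*+\theta W)$ contains a ball of radius $\theta r$, with center $s_0$ say. Its subset $S'=(S+s_0)/2$ has volume $(\theta/2)^\ell\operatorname{vol}(\pi W)$. By convexity, the $\theta r/2$-neighborhood of $S'$ in the affine hull lies in $S$. Thus $h_0$ is an anchor whenever $s\in S'$. This has probability at least
$$(\theta/2)^m-\zeta\ge2^{-11m-1}.\qquad∎$$

### 8.3 Proof of Proposition 3

Let $z^*=(h_1-h_0)/(2\delta)$, with $h_1$ as in Definition 3. The cubic (6) satisfies
$$\|z^*\|\le1,\qquad u(z^*)\le-1,\qquad|u(tz^*)|\le1028\quad(0\le t\le1).$$
The coefficients of a univariate cubic are bounded by a constant times its supremum on $[0,1]$. Hence there is an absolute constant $K\ge1$ with $u_0\le K$ and $z^{*\top}Hz^*+1/8\le K$.

We find $z\in\mathcal N$ such that
$$u(z)+\frac{\|z\|^4}{c_1d}\le-\frac12\tag{8}$$
for an absolute constant $c_1\ge1$. If $\mathcal N=\{0\}$, take $z=0$. Otherwise there are three cases.

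*Case 1: $H$ has a unit eigenvector $e$ with eigenvalue at most $-1/16$.* Take $z=\pm4\sqrt{K+1}\,e$, with the sign that makes the odd part $g^\top z+T(z)$ nonpositive. Then $u(z)\le K-(K+1)=-1$ and $\|z\|=O(1)$.

In the remaining cases, $Q=H+I/8\succeq I/16$. The ellipsoid $E=\{z\in\mathcal N:z^\top Qz\le K\}$ contains $z^*$ and has radius at most $4\sqrt K$. Let $\tau=\max_E|T|$.

*Case 2: $\tau\le1/16$.* Let $z$ minimize $g^\top z+z^\top Qz$ over $E$. This is an explicit multiple of $Q^{-1}g$. Then $\|z\|=O(1)$ and
$$u(z)\le u_0+g^\top z^*+z^{*\top}Qz^*+\tau\le u(z^*)+\tfrac18+2\tau\le-\tfrac34.$$

*Case 3: $\tau>1/16$.* Use the inner product whose unit ball is $E$, with orthonormal basis $(e_i)$, and view $T$ as a symmetric trilinear form. For a unit vector $w$,
$$T(w)=\sum_iw_iT[e_i,w,w],\qquad\sum_i|w_i|\le\sqrt d.$$
So some matrix $T[e_i,\cdot,\cdot]$ has norm at least $1/(16\sqrt d)$. Diagonalizing these matrices gives $a,a'\in E$ with $|T[a,a',a']|\ge1/(16\sqrt d)$. The identity
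$$T(a+a')+T(a-a')-2T(a)=6T[a,a',a']$$
then gives $w\in\{a,a+a',a-a'\}\subseteq2E$ with $|T(w)|\ge1/(16\sqrt d)$.

The odd function $\psi(t)=t\,g^\top w+t^3T(w)$ satisfies $\psi(2t)-2\psi(t)=6t^3T(w)$. For every $t>0$, some $t'\in\{\pm t,\pm2t\}$ therefore has
$$\psi(t')\le-2t^3|T(w)|\le-\frac{t^3}{8\sqrt d}.$$
Take $t=144K\sqrt d$ and $z=t'w$. Since $w^\top Hw\le4K$,
$$u(z)\le K+16Kt^2-18Kt^2\le-d,\qquad\|z\|^4=O(d^2).$$

In each case, (8) holds for a sufficiently large absolute constant $c_1$. The procedure does not need to know $\tau$. It computes the candidates of Cases 2 and 3 and keeps the one that minimizes the left side of (8).

Finally, put $h=h_0+2\delta z$ and $c_0=2^{17}c_1$. Since $L\delta^4\le512v/(c_0d)$,
$$L\|h\|^4\le8L\delta^4(1+16\|z\|^4)\le\frac v8+\frac v2\cdot\frac{\|z\|^4}{c_1d}.$$
Adding $p(h)=\frac v2u(z)$ and applying (8) gives $\phi_L(h)\le-v/8$. ∎

### 8.4 Proof of Theorem 1

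By (3), each accepted step decreases $f$ by at least $\epsilon/16$. This bounds the number of iterations and keeps the iterates in the sublevel set of Assumption 2.

Call Algorithm 2 with $\beta'=\beta/(1+16\Delta/\epsilon)$. With probability at least $1-\beta$, every call solves (4). At the returned point $x$ we have $\phi_L(h)>-\epsilon/16$, so (4) forces $\mathrm{OPT}>-\epsilon$. For every $y\in\mathcal C$, inequality (3) now gives
$$f(y)-f(x)\ge p(y-x)-L\|y-x\|^4\ge-\epsilon-(\Lambda_0+L)\|y-x\|^4.\qquad∎$$

### 8.5 Proof of Theorem 2

We describe one iteration at $x\in\mathcal C$. Write $\mathcal A=\mathcal A(x)$, and let the columns of $N$ be an orthonormal basis of the kernel of the Jacobian of $c_{\mathcal A}$ at $x$. Define
$$\Phi(y)=\big(c_{\mathcal A}(y)-c_{\mathcal A}(x),\ N^\top(y-x)\big).$$
The singular values of $D\Phi(x)$ lie in $[\sigma,B]$. The quantitative inverse function theorem and the chain rule give a number $\Gamma=(2B/\sigma)^{O(1)}$, at least $B$ and independent of $x$, with these properties:

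- The map $\Phi$ is injective and $\Gamma$-Lipschitz on the ball of radius $1/\Gamma$ about $x$.
- Its inverse $\Psi$, the retraction, maps the ball of radius $1/\Gamma^2$ about $0$ into that ball.
- There, the derivatives of orders one to four of $\Psi$ and of $F=f\circ\Psi$ have norm at most $\Gamma$.

The derivatives of $F$ up to order three are computed by implicit differentiation. In particular, $\nabla F(0)=(\lambda,N^\top g)$.

Put $r=\sigma/(4\Gamma^2)$. For $\|h\|\le2r$, we have $\|\nabla F(h)-\nabla F(0)\|\le\sigma/2$, and the constraints outside $\mathcal A$ remain positive at $\Psi(h)$. On this ball, therefore,
$$\Psi(h)\in\mathcal C\iff h_i=0\ \ (i\in\mathcal E)\quad\text{and}\quad h_i\ge-c_i(x)\ \ (i\in\mathcal I\cap\mathcal A).$$
Let $\mathcal S=\{i\in\mathcal I\cap\mathcal A:\lambda_i>\sigma\}$. For $i\in\mathcal S$, we have $\partial_iF>0$ throughout the same ball.

*First-order step.* Suppose that $x$ is not near-critical, or that $\|c_{\mathcal S}(x)\|>r$. Take a step $h$ of length $r$ in one of the following directions:

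- along $(0,-N^\top g)$, if $\|g\|>\sigma$;
- along $e_i$, if $\lambda_i<-\sigma$ for some $i\in\mathcal I\cap\mathcal A$;
- along $-c_{\mathcal S}(x)$ in the coordinates $\mathcal S$, otherwise.

In each case the step is feasible and $\nabla F(0)^\top h\le-\sigma r$. Moving to $\Psi(h)$ decreases $f$ by at least $\sigma r/2$.

*Third-order step.* Otherwise, let $\bar h$ equal $-c_i(x)$ in the coordinates $i\in\mathcal S$ and zero elsewhere. Then $\|\bar h\|\le r$, and $\bar x=\Psi(\bar h)$ is feasible with $f(\bar x)\le f(x)$. Let $p$ be the cubic Taylor polynomial of $F(\bar h+\cdot)-F(\bar h)$, and set
$$P=\big\{h:\ h_i=0\ \ (i\in\mathcal E\cup\mathcal S),\quad h_i\ge-c_i(x)\ \ (i\in(\mathcal I\cap\mathcal A)\setminus\mathcal S)\big\},\qquad L=\frac{3\Gamma}{r^3}.$$
The set $P$ is a translate of a rational cone with at most $k$ inequalities. Corollary 1 uses only the polyhedron and the coefficient bounds of $p$, so it applies with $k$ in place of $m$.

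For $\|h\|\le r$, the Taylor error is at most $L\|h\|^4$. For $\|h\|\ge r$,
$$|p(h)|\le\Gamma(\|h\|+\|h\|^2+\|h\|^3)\le L\|h\|^4.$$
If Algorithm 2 returns $h$ with $\phi_L(h)\le-\epsilon/16$, it follows that $\|h\|<r$. The point $\Psi(\bar h+h)$ is then feasible and decreases $f$ by at least $\epsilon/16$, and we move there. If not, we return $\bar x$. The number of iterations is at most $1+16\Delta/\epsilon+2\Delta/(\sigma r)$.

*Correctness.* As in Section 8.4, with probability at least $1-\beta$ we have $\phi_{\Lambda_0}>-\epsilon$ on $P$ at termination. Put $\Lambda=(c_0d+1)L\Gamma^4$, and let $y\in\mathcal C$.

Suppose first that $\|y-\bar x\|\le r/\Gamma$. Then $\|y-x\|\le2\Gamma r\le1/\Gamma$, so $y=\Psi(\bar h+h)$ with $\|h\|\le\Gamma\|y-\bar x\|\le r$. For $i\in\mathcal S$ we have $h_i=c_i(y)\ge0$. Setting these coordinates to zero gives $h'\in P$ with $\|h'\|\le\|h\|$, and does not increase $F$. Hence
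$$f(y)\ge F(\bar h+h')\ge f(\bar x)-\epsilon-(\Lambda_0+L)\|h'\|^4\ge f(\bar x)-\epsilon-\Lambda\|y-\bar x\|^4.$$

If instead $\|y-\bar x\|>r/\Gamma$, then
$$f(\bar x)-f(y)\le B\|y-\bar x\|\le B(\Gamma/r)^3\|y-\bar x\|^4\le\Lambda\|y-\bar x\|^4.\qquad∎$$

### 8.6 Proof of Theorem 3

Both sets are convex and contain $0$. Suppose that some $e\in\mathcal C$ has $\|e\|\le1$ and $T(e)\le-\eta$, where $0<\eta\le1$. We claim that for
$$\epsilon=\frac{\eta^4}{10^6\Lambda^5},$$
every $(\epsilon,\Lambda)$-TOSP $x$ of (7) has $T(x)<0$.

Assume instead that $T(x)\ge0$. With $s=1/(2\Lambda)$, we have $f((1-s)x)\le f(x)-s\|x\|^4$. Applying (2) at $(1-s)x$ gives $(s-\Lambda s^4)\|x\|^4\le\epsilon$, and so $\|x\|^4\le3\Lambda\epsilon$. Now apply (2) at $y=re$, with $r=\eta/(18\Lambda)$. Since $f(x)\ge0$,
$$-\epsilon\le f(y)+\Lambda\|y-x\|^4\le-\eta r^3+9\Lambda r^4+24\Lambda^2\epsilon=-\tfrac12\eta r^3+24\Lambda^2\epsilon.$$
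This implies $\epsilon\ge\eta^4/(291600\Lambda^5)$, a contradiction.

The sign of $T$ at a TOSP therefore distinguishes the existence of such an $e$ from the case $T\ge0$ on $\mathcal C$. It remains to show that this distinction is hard for inverse-polynomial $\eta$.

We use the Motzkin–Straus theorem [14]. If a graph on $n$ vertices has adjacency matrix $G$, independence number $\alpha$ and clique number $\omega$, then over the probability simplex,
$$\min x^\top(G+I)x=1/\alpha,\qquad\max x^\top Gx=1-1/\omega.$$
Fix an integer $1\le j<n$.

*Part 1.* On the first $n$ coordinates, define
$$T(x)=(\mathbf 1^\top x)\big(j\,x^\top(G+I)x-(\mathbf 1^\top x)^2\big).$$
If $\alpha\le j$, then $T\ge0$ on $\mathcal C$. If $\alpha>j$, the uniform distribution $e$ on a maximum independent set has $T(e)=j/\alpha-1\le-1/n$. Taking $d=n$ and $\eta=1/n$, the assumed algorithm would compute $\alpha$ in time $2^{o(n)}$.

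*Part 2.* Following Nesterov [15], let $w=(a,z)$ have one coordinate $a_i$ per vertex and one coordinate $z_{il}$ per edge, and put
$$S(w)=\sum_{\{i,l\}\text{ an edge}}a_ia_lz_{il}.$$
For fixed $\|a\|$ and $\|z\|$, Cauchy–Schwarz and the Motzkin–Straus theorem show that the maximum of $S$ is $\|a\|^2\|z\|\sqrt{(1-1/\omega)/2}$. Its maximum on the unit ball is therefore
$$\gamma_\omega=\sqrt{\tfrac2{27}(1-1/\omega)}.$$
We have $\gamma_{j+1}-\gamma_j\ge1/(8n^2)$. Choose a rational $\gamma\in[\gamma_j,\gamma_j+1/(16n^2)]$ with $O(\log n)$ bits, and let $T(t,w)=\gamma t^3-S(w)$.

If $\omega\le j$, then $T\ge0$ on $\mathcal C$. If $\omega>j$ and $w^*$ maximizes $S$ on the unit ball, then $e=(1,w^*)/2$ has $T(e)\le-1/(128n^2)$. The assumed algorithm would thus decide the clique problem in randomized polynomial time. ∎
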